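# On the Central Paths with a Variable Unit in Symmetric and Nonsymmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar barrier function $v$ induces a spectral barrier, and hence central paths, on every symmetric cone. These depend on the unit of the underlying Jordan algebra, and any interior point of the cone can serve as the unit. We ask what happens when the unit varies, and how much of the answer needs the algebra. We first prove that the spectral barriers of $v$ extend to all normal barriers of all proper cones, preserving convexity and commuting with products and linear sections, if and only if $v'$ is operator monotone. For $v'(\infty)=0$, we then determine when the central points of the different units fill the strictly feasible primal–dual set of every program exactly once. The function $-tv'(t)$ must be a bijection of $]0,\infty[$ for symmetric cones, an increasing bijection for nonsymmetric hyperbolicity cones, and an operator monotone bijection for all normal barriers at once. Each of these conditions is also sufficient. Consequently, for every linear conic program with strictly feasible primal and dual, the central paths of $v(t)=-t^\rho/\rho$, $0<\rho<1$, foliate the strictly feasible set. Their primal parts converge and, if the cone is facially exposed, the limits are exactly the relative interior points of the solution set.

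**Keywords** Conic programming · Central paths · Barrier functions · Operator monotone functions · Hyperbolic polynomials · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C25 · 90C51 · 17C27 · 47A63

## 1 Introduction

Every symmetric cone is the cone of squares of a Euclidean Jordan algebra (EJA) [1]. A scalar barrier function $v$ therefore gives rise to the spectral barrier $\Psi_v(x)=\sum_i v(\lambda_i(x))$. Ramírez and Sossa [2] studied the central paths of these barriers for a large class $\mathcal C$ of functions $v$, in a fixed algebra.

The cone does not determine the algebra, however: each interior point $u$ is the unit of an EJA with the same cone of squares. The logarithmic central path does not depend on this choice, but the other paths of [2] do. This raises two questions. Which points do the paths reach as the unit varies? And, once the unit is only a base point in the cone, is the algebra needed at all?

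The first question is related to weighted centers. In linear programming, weighted centers parametrize the strictly feasible primal–dual pairs, and target-following methods rest on this fact [3]. Semidefinite versions were studied by Monteiro and Pang [4] and by Sturm and Zhang [5]. Chua [6] found semidefinite weighted centers that are both unique and complete. In [7], he extended the target map to general convex cones by means of weighted sums of barriers for chains of faces. For recent target-following methods on products of symmetric cones, see [8].

In this work, we answer both questions. We prove that $\Psi_v$ extends to all normal barriers, compatibly with convexity, products and linear sections, exactly when $v'$ is operator monotone (Theorem 3.1). Next, let $v'(\infty)=0$, and call the barriers of $v$ *complete* if their central points, indexed by the unit, cover each strictly feasible pair of each program exactly once. With $h(t):=-tv'(t)$, Theorem 4.1 gives the following classification.

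| Setting | Completeness holds if and only if $h$ is |
|---|---|
| A symmetric cone, with its Jordan determinant | a bijection of $]0,\infty[$ |
| A nonsymmetric hyperbolicity cone | an increasing bijection of $]0,\infty[$ |
| All normal barriers, for some extension | an operator monotone bijection of $]0,\infty[$ |

In particular, the inverse barrier $v(t)=1/t$ singles out the symmetric cones among the hyperbolicity cones. In view of [7], the existence of some target map on a general cone is not new. The one obtained here uses a single barrier and no faces, its targets fill the interior of the cone itself, and it is a diffeomorphism when the objective is linear.

Several ingredients come from earlier work. Operator monotonicity of $v'$ is a known sufficient condition for constructing self-concordant barriers for trace functions on symmetric cones [9,10]; see also [11]. Our exchange of the point and the unit corresponds, for matrices, to the transposition of the operator means of Kubo and Ando [12]. Averages of barrier Hessians along a segment were used as primal–dual scalings by Myklebust and Tunçel [13]. We are not aware of an earlier version of either characterization.

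The paper is organized as follows. Section 2 collects the preliminary material. Section 3 contains the extension theorem. In Sect. 4, we define the central paths and classify the complete barriers. Section 5 describes the limit points of the paths on general cones.

## 2 Preliminaries

### 2.1 Normal Barriers

Throughout, $\mathcal K$ is a *proper cone* (closed, convex, pointed, with nonempty interior) in a Euclidean space $\mathbb V$, and $\mathcal K^*$ is its dual. Their interiors are denoted by $\Omega$ and $\Omega^*$. The cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on $\Omega$.

A *normal barrier* with parameter $\nu$ is a convex $C^3$ function $F:\Omega\to\mathbb R$ that tends to $+\infty$ at $\partial\mathcal K$ and satisfies

$$F(tx)=F(x)-\nu\log t,\qquad |F'''(x)[d,d,d]|\le 2\langle F''(x)d,d\rangle^{3/2}. \tag{1}$$

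Every proper cone has one. The class is closed under direct sums $F_1\oplus F_2$, and under composition with injective linear maps whose range meets $\Omega$ [14]. The Hessian $F''(x)$ is positive definite, and

$$F'(tx)=t^{-1}F'(x),\qquad \langle -F'(x),x\rangle=\nu,\qquad F''(x)x=-F'(x)\in\Omega^*. \tag{2}$$

We will often use the inequality

$$\langle y,z\rangle\le\langle y,x\rangle\,\langle -F'(x),z\rangle,\qquad x\in\Omega,\ z\in\mathcal K,\ y\in\mathcal K^*. \tag{3}$$

It follows from the standard bounds $\|z\|_x\le\langle -F'(x),z\rangle$ and $\|y\|_x^*\le\langle y,x\rangle$ for the norm defined by $F''(x)$ and its dual norm [15, Sect. 1].

### 2.2 Eigenvalues with Respect to a Variable Unit

The cone $\mathcal K$ is a *hyperbolicity cone* if there is a homogeneous polynomial $p$ of degree $r$, positive on $\Omega$ and zero on $\partial\mathcal K$, such that

$$p(x+\tau u)=p(u)\prod_{i=1}^r\big(\lambda_i(x;u)+\tau\big),\qquad x\in\mathbb V,\ u\in\Omega,$$

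with real numbers $\lambda_1(x;u)\le\dots\le\lambda_r(x;u)$. These are the *eigenvalues of $x$ with respect to the unit $u$*. They are all positive (nonnegative) exactly when $x\in\Omega$ ($x\in\mathcal K$) [16]. The function $F=-\log p$ is a normal barrier, called *hyperbolic*, and $\|\lambda(x;u)\|^2=\langle F''(u)x,x\rangle$ [17]. Moreover, $\varphi(\lambda(\cdot;u))$ is convex whenever $\varphi$ is convex and permutation invariant [18, Theorem 3.9]. For a scalar function $\gamma$, we set

$$\Psi_\gamma(x;u):=\sum_{i=1}^r\gamma(\lambda_i(x;u)). \tag{4}$$

*Example 2.1* Let $\mathbb V$ be an EJA with the trace inner product and quadratic representation $P$, and let $p=\det$. Then $\lambda(x;u)=\lambda(P(u^{-1/2})x)$. Transporting the Jordan product by $P(u^{1/2})$ gives an EJA with unit $u$ and the same cone of squares, and (4) is the spectral function of $\gamma$ in that algebra. Here $F''(x)=P(x)^{-1}$ maps $\Omega$ onto $\Omega=\Omega^*$ [1, Chap. III].

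The following lemma provides a substitute for Jordan frames. Its ingredients are standard, and we include the proof for convenience.

**Lemma 2.1** *Let $F=-\log p$ be hyperbolic, $u\in\Omega$ and $x\in\mathbb V$. Let $\xi_j$ be the distinct eigenvalues of $x$ with respect to $u$.*

*(a) There are vectors $c_j\in\mathcal K^*$ such that*

$$\frac{\nabla p(x+\tau u)}{p(x+\tau u)}=\sum_j\frac{c_j}{\xi_j+\tau},\qquad \sum_jc_j=-F'(u),\qquad \sum_j\xi_jc_j=F''(u)x. \tag{5}$$

*(b) Let $\gamma$ be $C^1$ on an open interval $J$. On the set of points with all eigenvalues in $J$, the function $\Psi_\gamma(\cdot;u)$ is $C^1$, with gradient $\sum_j\gamma'(\xi_j)c_j$ at $x$. It is strictly convex if $\gamma$ is.*

*Proof* Part (a). By definition, $p(a+iz)\ne0$ for $a\in\mathbb V$ and $z\in\Omega$. Hence, for $z\in\Omega$ and $\operatorname{Im}\tau>0$, all roots of $\zeta\mapsto p(x+\tau u+\zeta z)$ lie in the open lower half-plane. The logarithmic derivative at $\zeta=0$, namely $\langle\nabla p(x+\tau u),z\rangle/p(x+\tau u)$, thus has negative imaginary part. As a rational function of $\tau$, it vanishes at infinity and its poles are real. The sign condition forces these poles to be simple, with positive residues. Since $z\in\Omega$ is arbitrary, the first identity follows. For large $\tau$, its left side equals $-\tau^{-1}F'(u+x/\tau)$. Expanding in powers of $1/\tau$ gives the other two.

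Part (b). For large $\tau$,

$$\log p(x+\tau u)=\log p(\tau u)+\sum_{k\ge1}\frac{(-1)^{k-1}}{k\tau^k}\sum_i\lambda_i(x;u)^k.$$

Differentiating in $x$ and comparing with (5) proves the gradient formula for polynomial $\gamma$. Because $c_j\in\mathcal K^*$ and $\sum_j c_j=-F'(u)$, the sum $\sum_j\|c_j\|$ is bounded independently of $x$. The general case follows by approximating $\gamma$ by polynomials in the $C^1$ norm on compact subintervals of $J$.

Let $\gamma$ be strictly convex, and suppose that the convexity inequality for $\Psi_\gamma(\cdot;u)$ is an equality at $\bar x=(x+x')/2$. We omit $u$ from the notation. The sum of the $k$ largest eigenvalues is convex for every $k$, and linear for $k=r$. Thus $\lambda(\bar x)$ is majorized by $\bar\lambda:=(\lambda(x)+\lambda(x'))/2$, and

$$\Psi_\gamma(\bar x)\le\sum_i\gamma(\bar\lambda_i)\le\tfrac12\big(\Psi_\gamma(x)+\Psi_\gamma(x')\big).$$

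Equality throughout forces $\lambda(\bar x)=\lambda(x)=\lambda(x')$. As $\|\lambda(\cdot)\|^2$ is a positive definite quadratic form, $x=x'$. □

### 2.3 Scalar Barrier Functions

Following [2], let $\mathcal C$ be the class of functions $v\in C^2(]0,\infty[)$ with $v''>0$ and $v'(0^+)=-\infty$. Let $\mathcal C_0$ be the subclass defined by $v'(\infty)=0$, which is hypothesis (H.2) of [2]. For $v\in\mathcal C_0$, we write

$$w(t):=-v'(t),\qquad h(t):=t\,w(t).$$

Unless stated otherwise, a scalar *bijection* is a bijection of $]0,\infty[$ onto itself. Thus $w$ is a decreasing bijection.

A function on $]0,\infty[$ is *operator monotone* if it preserves the Löwner order on positive definite matrices of every size. By Löwner's theorem (see [19] or [11, Theorem A.1]), $v'$ is operator monotone if and only if

$$v''(t)=\int_{[0,1]}\frac{dm(\theta)}{(1-\theta+\theta t)^2} \tag{6}$$

for a finite positive measure $m$, which is then unique.

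If also $v\in\mathcal C_0$, integrating (6) over $[t,\infty[$ shows that $m(\{0\})=0$, that $d\eta:=dm/\theta$ is a finite measure on $]0,1]$, and that

$$w(t)=\int\frac{d\eta(\theta)}{1-\theta+\theta t},\qquad h(1/t)=\int\frac{d\eta(\theta)}{\theta+(1-\theta)t}. \tag{7}$$

The positive operator monotone functions are exactly the nonzero mixtures of the functions $t/(1-\theta+\theta t)$ [12,19]. Hence, for $v\in\mathcal C_0$, the function $v'$ is operator monotone if and only if $h$ is.

*Example 2.2* The examples of [2] are, with $\rho\in\,]0,1[$,

$$v_1=t\log t-t,\quad v_2=-t^\rho/\rho,\quad v_3=t-t^\rho/\rho,\quad v_4=1/t,\quad v_5=-\log t,\quad v_6=t-\log t.$$

All except $v_4$ have an operator monotone derivative. The functions $v_2$, $v_4$ and $v_5$ belong to $\mathcal C_0$, with $h(t)=t^\rho$, $1/t$ and $1$, respectively.

## 3 Spectral Barriers Beyond Symmetric Cones

Conic models are assembled by taking products and linear sections. We ask that a generalization of (4) respect these two operations.

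**Definition 3.1** An *extension* of $v\in\mathcal C$ assigns to every normal barrier $F$, on every proper cone, a function $\Psi^F:\Omega\times\Omega\to\mathbb R$ such that:

- **(E.1)** $\Psi^F(x;u)=v(x/u)$ for $F=-\log$ on $]0,\infty[$.
- **(E.2)** $\Psi^{F_1\oplus F_2}((x_1,x_2);(u_1,u_2))=\Psi^{F_1}(x_1;u_1)+\Psi^{F_2}(x_2;u_2)$.
- **(E.3)** $\Psi^{G}(x;u)=\Psi^F(Ax;Au)$ whenever $G=F\circ A+\text{constant}$, where $A$ is linear and injective and its range meets the domain of $F$.
- **(E.4)** $\Psi^F(\cdot;u)$ is convex.

Although the definition does not mention eigenvalues, it recovers the spectral barriers wherever they are defined.

**Proposition 3.1** *Every extension of $v$ satisfies $\Psi^F=\Psi_v$ for every hyperbolic barrier $F$.*

*Proof* Let $x,u\in\Omega$ and $E:=\operatorname{span}\{x,u\}$. The eigenvalues of $ax+bu$ are $a\lambda_i(x;u)+b$, and they all vanish exactly when $ax+bu=0$. Hence $B(ax+bu):=(a\lambda_i(x;u)+b)_{i=1}^r$ defines an injective linear map $B:E\to\mathbb R^r$. We have $E\cap\Omega=B^{-1}(]0,\infty[^r)$, and on this set

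$$F(z)=F(u)-\sum_i\log(Bz)_i.$$

Apply (E.3) to the inclusion $E\subseteq\mathbb V$ and to $B$, and then use (E.2) and (E.1). □

We write $x_\theta:=(1-\theta)u+\theta x$ from now on, and similarly for other points. The main result of this section is the following.

**Theorem 3.1** *A function $v\in\mathcal C$ has an extension if and only if $v'$ is operator monotone. In that case, with $m$ as in (6), an extension is given by*

$$\Psi^F(x;u)=\nu v(1)-v'(1)\langle F'(u),x-u\rangle+\int_{[0,1]}\frac{F(x_\theta)-F(u)-\theta\langle F'(u),x-u\rangle}{\theta^2}\,dm(\theta), \tag{8}$$

*where the integrand is defined by continuity at $\theta=0$.*

*Proof* We prove sufficiency in Part 1 and necessity in Parts 2 and 3.

*Part 1* Formula (8) satisfies (E.2) and (E.3), because $\nu$ is additive under direct sums and unchanged under composition. Its Hessian in $x$ is $\int F''(x_\theta)\,dm$, which is positive definite, so (E.4) holds. For $F=-\log$, (8) is a function of $t=x/u$. It has the same value and derivative as $v$ at $t=1$, and the same second derivative everywhere by (6). This proves (E.1).

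*Part 2* Suppose that $v$ has an extension, and put $k_t(\theta):=(1-\theta+\theta t)^{-2}$. We claim that, for finitely many $t_i>0$ and nonzero real $\alpha_i$,

$$\sum_i\alpha_ik_{t_i}>0\ \text{ on }[0,1]\quad\Longrightarrow\quad\sum_i\alpha_iv''(t_i)\ge0. \tag{9}$$

Assume the hypothesis of (9). Let $\epsilon_i:=\operatorname{sign}\alpha_i$, and consider on $\mathbb R^3$ the linear forms

$$\ell_i(y):=t_iy_1+y_2,\qquad \ell_i^\pm(y):=\ell_i(y)\pm\sqrt{|\alpha_i|}\,y_3.$$

Define

$$G:=-\log(2y_1+y_2)-\log(y_1+2y_2)-\sum_i\epsilon_i\big(\log\ell_i^++\log\ell_i^--2\log\ell_i\big).$$

All these forms are positive on the segment $I:=\{(\theta,1-\theta,0):\theta\in[0,1]\}$. Near $I$,

$$G=-\log(2y_1+y_2)-\log(y_1+2y_2)+y_3^2\sum_i\alpha_i\ell_i^{-2}+O(y_3^4).$$

On $I$, the Hessian of $G$ is therefore block diagonal. Its $(y_1,y_2)$ block is positive definite, and its last entry is $2\sum_i\alpha_ik_{t_i}(\theta)>0$.

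Let $\mathcal K$ be the cone generated by the rectangle

$$\{y:\ y_1+y_2=1,\ -\delta\le y_1\le1+\delta,\ |y_3|\le\delta\}.$$

For small $\delta>0$, all the forms are positive and $G''$ is positive definite on $\mathcal K\setminus\{0\}$. By compactness and homogeneity, $NG$ satisfies the inequality in (1) on $\mathcal K\setminus\{0\}$ for all large integers $N$. Let $F_0$ be the logarithmic barrier of the four facets of $\mathcal K$. Then $F_N:=F_0+NG$ is a normal barrier for $\mathcal K$, with parameter $4+2N$.

If $H$ is a normal barrier for $\mathcal K$ and $\ell$ is a linear form positive on $\Omega$, then (E.1)–(E.3), with $Ay=(y,\ell(y))$, give

$$\Psi^{H-\log\ell}(y;u)=\Psi^H(y;u)+v\big(\ell(y)/\ell(u)\big). \tag{10}$$

Add to $F_N$ the finitely many terms $-\log\ell$ that cancel the logarithms occurring in $NG$ with a plus sign. The resulting barrier is also obtained from $F_0$ by adding terms of the form $-\log\ell$. Applying (10) to both descriptions, we see that $\Psi^{F_N}-\Psi^{F_0}$ is obtained from $NG$ by replacing each $-\log\ell$ with $v(\ell(y)/\ell(u))$.

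Take $u=(0,1,0)$ and $y=(1,0,\zeta)$ with $|\zeta|<\delta$. As $N\to\infty$, the convex functions $\zeta\mapsto N^{-1}\Psi^{F_N}(y;u)$ converge pointwise to a constant plus

$$\sum_i\epsilon_i\Big[v\big(t_i+\sqrt{|\alpha_i|}\,\zeta\big)+v\big(t_i-\sqrt{|\alpha_i|}\,\zeta\big)-2v(t_i)\Big].$$

This function is therefore convex. Its second derivative at $0$ is $2\sum_i\alpha_iv''(t_i)$, which proves (9).

*Part 3* Since $k_1\equiv1$, adding $\varepsilon k_1$ and letting $\varepsilon\downarrow0$ shows that (9) remains true with "$\ge$" in its hypothesis. Hence $k_t\mapsto v''(t)$ defines a positive linear functional on $\operatorname{span}\{k_t:t>0\}$, a subspace of $C[0,1]$ that contains the constants. Its norm equals its value at $1$, so a norm-preserving extension to $C[0,1]$ is again positive. The Riesz representation theorem now gives (6). □

From now on, $\Psi_v$ denotes (4) if $F$ is hyperbolic, and (8) if $v'$ is operator monotone. By Proposition 3.1, the two agree when both apply. We set

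$$W_v(x,u):=-\nabla_x\Psi_v(x;u).$$

For $v\in\mathcal C_0$ with operator monotone derivative, the measure $\eta$ has mass $-v'(1)$, and (8) simplifies to

$$\Psi_v(x;u)=\nu v(1)+\int\frac{F(x_\theta)-F(u)}{\theta}\,d\eta(\theta),\qquad W_v(x,u)=-\int F'(x_\theta)\,d\eta(\theta). \tag{11}$$

*Remark 3.1* Five of the six functions in Example 2.2, including the entropy $v_1$, thus extend to every proper cone. The obstruction for $v_4$ concerns barriers and not only cones: Part 2 produces it on a polyhedral cone of dimension three.

## 4 Central Paths

Consider the conic program

$$\min\{f(x):\ \mathcal Ax=b,\ x\in\mathcal K\}, \tag{P}$$

where $f:\mathbb V\to\mathbb R$ is convex and $C^1$, and $\mathcal A$ is linear. Its set of strictly feasible primal–dual pairs is

$$\mathcal Z:=\{(x,s)\in\Omega\times\Omega^*:\ \mathcal Ax=b,\ \nabla f(x)-s\in\operatorname{range}\mathcal A^*\}.$$

We always assume the following.

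**(A)** There exists $(x^0,s^0)\in\mathcal Z$.

Every feasible $x$ then satisfies

$$f(x)\ge f(x^0)+\langle s^0,x-x^0\rangle. \tag{12}$$

As $s^0\in\Omega^*$, the objective grows at least linearly on the feasible set. Hence the solution set $S_P$ is nonempty and compact.

We call $\psi:\Omega\to\mathbb R$ *admissible* if it is $C^1$ and strictly convex, $-\nabla\psi(\Omega)\subseteq\Omega^*$, $\inf_\Omega\|\nabla\psi\|=0$, and $\|\nabla\psi(x)\|\to\infty$ whenever $x$ tends to a point of $\partial\mathcal K$.

**Proposition 4.1** *Let $\psi$ be admissible. For each $\mu>0$, exactly one pair $(x(\mu),s(\mu))\in\mathcal Z$ satisfies $s=-\mu\nabla\psi(x)$. The point $x(\mu)$ minimizes $f+\mu\operatorname{cl}\psi$ over the feasible set, and it stays bounded for $\mu\le1$. Moreover, $-\nabla\psi$ is a bijection of $\Omega$ onto $\Omega^*$.*

*Proof* The function $\psi$ has affine minorants of arbitrarily small slope. By (12), $f+\mu\operatorname{cl}\psi$ grows at least linearly on the feasible set, uniformly for bounded $\mu$. Hence a minimizer exists, and comparison with $x^0$ gives the boundedness.

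The function $\operatorname{cl}\psi$ is essentially smooth, so it has no subgradient on $\partial\mathcal K$ [20, Theorem 26.1]. By the sum rule [20, Theorem 23.8], the minimizer lies in $\Omega$. It is unique by strict convexity, and its optimality condition says exactly that $(x,-\mu\nabla\psi(x))\in\mathcal Z$. The last assertion is the case $\mathcal A=0$, $b=0$, $\mu=1$ and $f=\langle s,\cdot\rangle$ with $s\in\Omega^*$. □

**Lemma 4.1** *The function $\Psi_v(\cdot;u)$ is admissible for every $u\in\Omega$ in each of the following cases:*

*(a) $F$ is hyperbolic, $v$ is $C^1$, and $w=-v'$ is a decreasing bijection.*

*(b) $F$ is any normal barrier, $v\in\mathcal C_0$, and $v'$ is operator monotone.*

*Proof* Smoothness and strict convexity were shown in Lemma 2.1 and Theorem 3.1. In both cases, $W_v(tu,u)=-w(t)F'(u)\to0$ as $t\to\infty$.

In case (a), (5) gives

$$W_v(x,u)=\sum_jw(\xi_j)c_j\in-w(\max_j\xi_j)F'(u)+\mathcal K^*\subseteq\Omega^*.$$

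Also, $\langle W_v(x,u),u\rangle=\sum_iw(\lambda_i(x;u))$ tends to $\infty$ at $\partial\mathcal K$.

In case (b), $W_v(x,u)\in\Omega^*$ by (11). Given $\bar x\in\partial\mathcal K$, choose $y\in\mathcal K^*$ with $\langle y,\bar x\rangle=0$ and $\langle y,u\rangle=1$. By (3) and (7),

$$\langle W_v(x,u),u\rangle\ge\int\frac{d\eta(\theta)}{\langle y,x_\theta\rangle}=w(\langle y,x\rangle)\to\infty\quad\text{as }x\to\bar x.\qquad\square$$

In these cases, every unit $u$ has a *primal–dual central path* $\{(x(\mu;u),s(\mu;u)):\mu>0\}\subseteq\mathcal Z$, defined by $s=\mu W_v(x,u)$. On an EJA with unit $u$, this is the path of [2].

A family of admissible functions indexed by $u\in\Omega$ is *complete* if, for every program (P) satisfying (A) and every $\mu>0$, the map $u\mapsto(x(\mu;u),s(\mu;u))$ is a bijection of $\Omega$ onto $\mathcal Z$. For $\Psi_v$, this is equivalent to the condition

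$$W_v(x,\cdot):\Omega\to\Omega^*\ \text{ is bijective for every }x\in\Omega. \tag{13}$$

Sufficiency of (13) follows from Proposition 4.1. For necessity, take $\mathcal A$ invertible and $b=\mathcal Ax$, so that $\mathcal Z=\{x\}\times\Omega^*$.

Proposition 4.1 gives bijectivity of $W_v$ in its first argument, whereas (13) concerns the second. The key to the next theorem is that $W_v$ is a gradient in the second argument too.

**Theorem 4.1** *Let $v\in\mathcal C_0$ and $h(t)=-tv'(t)$.*

*(a) On a symmetric cone, with $p=\det$, the family $\Psi_v$ is complete if and only if $h$ is a bijection.*

*(b) On a hyperbolicity cone that is not symmetric, $\Psi_v$ is complete if and only if $h$ is an increasing bijection.*

*(c) The function $v$ has an extension that is complete for every normal barrier if and only if $h$ is an operator monotone bijection. In that case, (11) is such an extension.*

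*Proof* In Parts 1–3, $F=-\log p$ is an arbitrary hyperbolic barrier.

*Part 1* Assume (13). Since $W_v(x,x/t)=-h(t)F'(x)$, the function $h$ is injective. The number

$$\frac1r\langle W_v(x,u),x\rangle=\frac1r\sum_ih(\lambda_i(x;u))$$

lies in the range of $h$, because that range is an interval. By (13), it takes every positive value. Hence $h$ is a bijection.

*Part 2* Now let $h$ be a bijection. Being continuous, it is monotone. Put $g(t):=h(1/t)$, and let $\gamma$ be a primitive of $g$. For $x,u\in\Omega$ and $\sigma>0$, (2) and (5) give

$$-F'(u+\sigma x)=\frac1\sigma\sum_j\frac{c_j}{\xi_j+1/\sigma}=\sum_j\frac{c_j/\xi_j}{1/\xi_j+\sigma}.$$

Thus the data of Lemma 2.1 for the point $u$ and the unit $x$ are $\hat\xi_j=1/\xi_j$ and $\hat c_j=c_j/\xi_j$. Therefore,

$$W_v(x,u)=\sum_jw(\xi_j)c_j=\sum_jg(\hat\xi_j)\hat c_j=\nabla_u\Psi_\gamma(u;x). \tag{14}$$

If $h$ is increasing, then $g$ is a decreasing bijection. By Lemma 4.1(a), $\Psi_{-\gamma}(\cdot;x)$ is admissible, and (13) follows from (14) and Proposition 4.1.

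*Part 3* Let $h$ be a decreasing bijection. Extend $g$ to an odd increasing homeomorphism of $\mathbb R$, and extend $\gamma$ accordingly. For fixed $x\in\Omega$, the function $\Psi_\gamma(\cdot;x)$ is $C^1$ and strictly convex on $\mathbb V$. It grows superlinearly, because $\gamma$ does and $\|\lambda(\cdot;x)\|$ is a norm. Its gradient $\Gamma$ is thus a homeomorphism of $\mathbb V$ [20, Theorems 26.5 and 26.6]. By (14), $\Gamma=W_v(x,\cdot)$ on $\Omega$.

For $u\in\mathcal K$, let $\hat\xi_j,\hat c_j$ be its data with respect to the unit $x$. The vectors

$$\Gamma(u)=\sum_jg(\hat\xi_j)\hat c_j\qquad\text{and}\qquad F''(x)u=\sum_j\hat\xi_j\hat c_j$$

are nonnegative combinations of the same elements of $\mathcal K^*$, with the same zero coefficients. So one lies in $\Omega^*$ if and only if the other does. In particular, both $\Gamma$ and $F''(x)$ map $\Omega$ into $\Omega^*$.

Because $\Omega^*$ is connected, a homeomorphism of $\mathbb V$ that maps $\Omega$ into $\Omega^*$ maps it onto $\Omega^*$ exactly when it sends no point of $\partial\mathcal K$ into $\Omega^*$. Hence (13) is equivalent to

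$$F''(x)\,\Omega=\Omega^*\quad\text{for all }x\in\Omega. \tag{15}$$

This condition holds in an EJA by Example 2.1, which completes the proof of (a).

To prove (b), it remains to show that (15) makes $\mathcal K$ symmetric (compare [15,21]). Fix $e\in\Omega$. By (15), $\mathcal K$ is self-dual for the inner product defined by $F''(e)$. For $v_4$ we have $g(t)=t$, so (14) reads $W_{v_4}(x,u)=F''(x)u$. Given $u,u'\in\Omega$, Lemma 4.1(a) and Proposition 4.1 therefore provide $x\in\Omega$ with $F''(x)u=F''(e)u'$. The automorphism $F''(e)^{-1}F''(x)$ of $\mathcal K$ maps $u$ to $u'$, as required.

*Part 4* If $v$ has an extension that is complete for every normal barrier, then $h$ is operator monotone by Theorem 3.1 and Sect. 2.3. It is a bijection by (a), applied to $\mathcal K=[0,\infty[$.

Conversely, let $h$ be an operator monotone bijection. Then $h$ is increasing, and $\eta(\{1\})=h(0^+)=0$ by (7). Let $\hat v$ be a primitive of $-h(1/t)$. By (7), $\hat v$ belongs to $\mathcal C_0$ and has an operator monotone derivative. Its measure is the image of $\eta$ under $\theta\mapsto1-\theta$. Hence (11) gives, for every normal barrier,

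$$W_v(x,u)=W_{\hat v}(u,x).$$

Now (13) follows from Lemma 4.1(b) and Proposition 4.1, applied to $\hat v$. □

*Remark 4.1* The three conditions are distinct. The function $v_2$ satisfies (c), whereas $v_4$ satisfies only (a). The choice $h(t)=(t+t^3)^{1/4}$ has $1/4<th'(t)/h(t)<3/4$, so it defines a member of $\mathcal C_0$ that satisfies (b). It fails (c), since it has a branch point at $t=i$, while (7) would extend it holomorphically to the upper half-plane.

When (13) holds, we denote by $T(x,s)$ the unique unit $u$ with $W_v(x,u)=s$. This *target map* $T:\Omega\times\Omega^*\to\Omega$ does not depend on the data of (P).

**Corollary 4.1** *Let $F$ be any normal barrier, and let $v\in\mathcal C_0$ be such that $h$ is an operator monotone bijection. Suppose that $f$ is linear and (A) holds. For each $\mu>0$, the map $u\mapsto(x(\mu;u),s(\mu;u))$ is a $C^2$ diffeomorphism of $\Omega$ onto $\mathcal Z$, and it is real analytic if $F$ is. For $v=v_2$, it maps the rays of $\Omega$ onto the central paths, which therefore foliate $\mathcal Z$.*

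*Proof* By (11), $W_v$ is $C^2$, and it is analytic if $F$ is. Since $\eta$ is carried by $]0,1[$, both

$$-\partial_xW_v=\int\theta F''(x_\theta)\,d\eta\qquad\text{and}\qquad-\partial_uW_v=\int(1-\theta)F''(x_\theta)\,d\eta$$

are positive definite. By the implicit function theorem, $T$ is as smooth as $W_v$.

The inverse of our map is the restriction of $(x,s)\mapsto T(x,s/\mu)$ to $\mathcal Z$. This set is open in an affine space with direction $\ker\mathcal A\times\operatorname{range}\mathcal A^*$, whose dimension is $\dim\mathbb V$. If the differential annihilates a direction $(d_x,d_s)$ of that space, then $d_s=\mu\,\partial_xW_v\,d_x$. As $\langle d_x,d_s\rangle=0$, we get $d_x=d_s=0$. The inverse function theorem proves the first assertion.

For $v_2$, we have $t^{\rho-1}=\frac{\sin\pi\rho}{\pi}\int_0^\infty\frac{\tau^{\rho-1}}{t+\tau}\,d\tau$. With $\tau=(1-\theta)/\theta$, formula (11) becomes

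$$W_{v_2}(x,u)=-\frac{\sin\pi\rho}{\pi}\int_0^\infty F'(x+\tau u)\,\tau^{\rho-1}\,d\tau.$$

Hence $\mu W_{v_2}(x,u)=W_{v_2}(x,\mu^{-1/\rho}u)$, so varying $\mu$ amounts to moving $u$ along its ray. □

## 5 Limit Points of Central Paths

In this section, $F$ is any normal barrier, $f=\langle c,\cdot\rangle$ is linear, and (A) holds. We denote by $S_D$ the set of optimal slacks $s$ of the dual problem

$$\max\{\langle b,\omega\rangle:\ \mathcal A^*\omega+s=c,\ s\in\mathcal K^*\}.$$

Strict complementarity is not assumed.

Part (a) of the next theorem carries the argument of [2, Theorem 5.1] over to general cones. Parts (b) and (c) describe the set of limits as the unit varies. Recall that all faces of a hyperbolicity cone are exposed [22].

**Theorem 5.1** *Let $v\in\mathcal C_0$ be such that $v(0^+)$ is finite and $h$ is an operator monotone bijection, for instance $v=v_2$.*

*(a) For each $u\in\Omega$, the function $\Psi_v(\cdot;u)$ extends continuously to $\mathcal K$. As $\mu\downarrow0$, $x(\mu;u)$ converges to its unique minimizer $x^*(u)$ over $S_P$.*

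*(b) Every point of $\operatorname{ri}(S_P)$ equals $x^*(u)$ for some $u\in\Omega$.*

*(c) If all faces of $\mathcal K$ are exposed, then $\{x^*(u):u\in\Omega\}=\operatorname{ri}(S_P)$.*

*Proof* Part (a). The measure $\eta$ is carried by $]0,1[$, and $F$ is nonincreasing along directions of $\mathcal K$. If $x\in\mathcal K$ and $tu-x\in\mathcal K$, then

$$-\nu\log(1-\theta+\theta t)\le F(x_\theta)-F(u)\le-\nu\log(1-\theta).$$

Each bound has constant sign. Their integrals against $d\eta/\theta$ are $\nu(v(t)-v(1))$ and $\nu(v(0^+)-v(1))$, both finite. By dominated convergence, the first formula in (11) defines a continuous function $\psi$ on $\mathcal K$. It is strictly convex, because each function $x\mapsto F(x_\theta)$ is.

Let $x^*$ minimize $\psi$ over $S_P$. By Proposition 4.1, $x(\mu)$ is bounded for $\mu\le1$, and

$$f(x(\mu))+\mu\psi(x(\mu))\le f(x^*)+\mu\psi(x^*).$$

Thus every limit point is optimal, and $\psi(x(\mu))\le\psi(x^*)$. The only possible limit point is $x^*$.

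For the other two parts, note that (2) gives

$$0\le\langle-F'(z_\theta),z\rangle\le\nu/\theta\qquad\text{for }z\in\mathcal K,\ \theta\in\,]0,1[. \tag{16}$$

By continuity near $\theta=0$, the middle term is therefore bounded on $]0,1[$, locally uniformly in $u\in\Omega$.

Fix $z\in\operatorname{ri}(S_P)$, and let $\mathcal G$ be the smallest face of $\mathcal K$ containing $z$. Then $z\in\operatorname{ri}(\mathcal G)$ and $S_P\subseteq\mathcal G$. Since $S_P$ is the intersection of $\mathcal G$ with an affine space, $\operatorname{ri}(S_P)=S_P\cap\operatorname{ri}(\mathcal G)$. We may assume that $z\ne0$, as otherwise $S_P=\{0\}$.

Part (b). Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}\mathcal G$. Choose $\delta>0$ such that $z+d\in\mathcal K$ for all $d\in E$ with $\|d\|\le\delta$. Then

$$\delta\|\Pi F'(a)\|\le\langle-F'(a),z\rangle\qquad\text{for all }a\in\Omega. \tag{17}$$

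Fix $u^0\in\Omega$. On $U:=(u^0+E)\cap\Omega$, define

$$\phi(u):=\int\frac{F((1-\theta)u+\theta z)-F((1-\theta)u^0+\theta z)}{1-\theta}\,d\eta(\theta).$$

The integrand vanishes at $u^0$, and its gradient along $E$ is $\Pi F'(z_\theta)$. By (16) and (17), $\phi$ is finite, convex and $C^1$ on $U$, with $\nabla\phi(u)=\int\Pi F'(z_\theta)\,d\eta$.

Let $\bar u\in(u^0+E)\cap\partial\mathcal K$, and choose a nonzero $y\in\mathcal K^*$ with $\langle y,\bar u\rangle=0$. If $\langle y,z\rangle=0$, then $y\perp E$ and $\langle y,u^0\rangle=0$, which is impossible. So we may assume that $\langle y,z\rangle=1$. By (3) and (7),

$$\langle-\nabla\phi(u),z\rangle\ge\int\frac{d\eta(\theta)}{\theta+(1-\theta)\langle y,u\rangle}=h\big(1/\langle y,u\rangle\big)\to\infty\quad\text{as }u\to\bar u.$$

On the other hand, for $u=u^0+tz$ with $t>0$, (2) gives $\langle-F'(z_\theta),z\rangle\le\nu/(\theta+(1-\theta)t)$. Hence $\delta\|\nabla\phi(u)\|\le\nu h(1/t)\to0$ as $t\to\infty$.

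Thus the gradient of $\phi$ blows up at the relative boundary of $U$, and $\phi$ has affine minorants of arbitrarily small slope. As in Proposition 4.1, $\phi+\langle s^0,\cdot\rangle$ has a minimizer $u\in U$, at which $\nabla\phi(u)=-\Pi s^0$. For $x\in S_P$ we have $x-z\in E$, and the convexity of $F$ gives

$$\Psi_v(x;u)-\Psi_v(z;u)\ge\int\langle F'(z_\theta),x-z\rangle\,d\eta=-\langle s^0,x-z\rangle=f(z)-f(x)=0.$$

Therefore, $z=x^*(u)$.

Part (c). Suppose that $x^*=x^*(u)\notin\operatorname{ri}(S_P)$. Then $x^*$ lies in a proper face of $\mathcal G$, which is a face of $\mathcal K$ that does not contain $z$. As this face is exposed, some $y\in\mathcal K^*$ satisfies $\langle y,x^*\rangle=0<\langle y,z\rangle$. By (3),

$$\int\langle-F'(x^*_\theta),z\rangle\,d\eta\ge\frac{\langle y,z\rangle}{\langle y,u\rangle}\int\frac{d\eta}{1-\theta}=\frac{\langle y,z\rangle}{\langle y,u\rangle}\,w(0^+)=\infty.$$

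By (16), $\int\langle-F'(x^*_\theta),x^*\rangle\,d\eta$ is finite. Monotone convergence of the difference quotients now shows that the directional derivative of $\Psi_v(\cdot;u)$ at $x^*$ toward $z$ is

$$\int\langle F'(x^*_\theta),z-x^*\rangle\,d\eta=-\infty.$$

This contradicts the minimality of $x^*$. Together with (b), this proves (c). □

Theorem 5.1 makes no claim about the dual path. To control both sides, we use a function that behaves like the logarithm at the origin. Let $v_7\in\mathcal C_0$ be given by

$$-v_7'(t)=\frac{1+\log(1+t)}{t}=\frac1t+\int_0^1\frac{d\sigma}{1+\sigma t}.$$

Its derivative is operator monotone. Here $h(t)=1+\log(1+t)$ is not a bijection, so Theorem 4.1 does not give completeness at a fixed $\mu$. A bijection is nevertheless obtained by letting $\mu$ vary and normalizing the unit.

**Theorem 5.2** *Let $v=v_7$ and $\Sigma:=\{u\in\Omega:F(u)=0\}$.*

*(a) The map $(\mu,u)\mapsto(x(\mu;u),s(\mu;u))$ is a bijection of $]0,\infty[\,\times\Sigma$ onto $\mathcal Z$.*

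*(b) Each of these paths is bounded as $\mu\downarrow0$, and all its limit points lie in $\operatorname{ri}(S_P)\times\operatorname{ri}(S_D)$.*

*Proof* With $\theta=\sigma/(1+\sigma)$, formula (11) gives

$$W_{v_7}(x,u)=-F'(x)+R_x(u),\qquad R_x(u):=-\int_0^1F'(u+\sigma x)\,d\sigma.$$

Consequently, $s=\mu W_{v_7}(x,u)$ implies

$$s+\mu F'(x)\in\mathcal K^*,\qquad\langle x,s\rangle=\mu\big(\nu+F(u)-F(u+x)\big). \tag{18}$$

Part (a). Fix $(x,s)\in\mathcal Z$. By (11), $R_x(u)=W_{\tilde v}(u,x)$, where

$$-\tilde v'(t)=\int_0^1\frac{d\sigma}{t+\sigma}=\log(1+1/t).$$

Lemma 4.1(b) applies to $\tilde v$. Hence $R_x$ is a bijection of $\Omega$ onto $\Omega^*$, and it blows up at $\partial\mathcal K$. Its derivative is $-M$, where $M:=\int_0^1F''(u+\sigma x)\,d\sigma$ is positive definite. Writing $u+x=(u+\sigma x)+(1-\sigma)x$ and using (2), we obtain

$$M(u+x)=\int_0^1\frac{d}{d\sigma}\big[(1-\sigma)F'(u+\sigma x)\big]\,d\sigma=-F'(u). \tag{19}$$

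With $\beta=1/\mu$, the equation $s=\mu W_{v_7}(x,u)$ reads $R_x(u)=\beta s+F'(x)$. The right side lies in $\Omega^*$ exactly when $\beta>\beta_0$, for some $\beta_0>0$. For these $\beta$ there is a unique solution $u(\beta)$. It is differentiable, with $-Mu'(\beta)=s$. By (19),

$$\frac{d}{d\beta}F(u(\beta))=\langle u(\beta)+x,s\rangle\ge\langle x,s\rangle>0.$$

Thus $F(u(\beta))$ increases strictly, and it tends to $+\infty$ as $\beta\to\infty$.

As $\beta\downarrow\beta_0$, $R_x(u(\beta))$ tends to a point of $\partial\mathcal K^*$. So $u(\beta)$ has no limit point in $\Omega$ or in $\partial\mathcal K$, and $\|u(\beta)\|\to\infty$. By (3), with $u=u(\beta)$,

$$F(x)-F(x+u)=\int_0^1\langle-F'(x+\sigma u),u\rangle\,d\sigma\ge\log\Big(1+\frac{\langle s,u\rangle}{\langle s,x\rangle}\Big)\to\infty.$$

The difference $F(u)-F(u+x)$ stays bounded by (18), so $F(u(\beta))\to-\infty$. Hence $u(\beta)\in\Sigma$ for exactly one $\beta$.

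Part (b). Fix $u$, and write $(x,s)$ for the point of its path with parameter $\mu\le1$. By Proposition 4.1, $x$ is bounded. By (18), $\langle x,s\rangle\le\kappa\mu$ for a constant $\kappa>1$. The identity $\langle x-x^0,s-s^0\rangle=0$ then bounds $\langle x^0,s\rangle$, and hence $s$. Every limit point $(x^*,s^*)$ is feasible with $\langle x^*,s^*\rangle=0$, so it is optimal and there is no duality gap.

Let $(\bar x,\bar s)\in\operatorname{ri}(S_P)\times\operatorname{ri}(S_D)$. From $\langle x-\bar x,s-\bar s\rangle=0$, we get

$$\langle\bar x,s\rangle+\langle x,\bar s\rangle\le\kappa\mu.$$

By (3) and (18), $\mu\langle y,z\rangle\le\langle y,x\rangle\langle s,z\rangle$ for all $y\in\mathcal K^*$ and $z\in\mathcal K$. Taking $z=\bar x$ gives $\kappa x-\bar x\in\mathcal K$, and taking $y=\bar s$ gives $\kappa s-\bar s\in\mathcal K^*$.

In the limit, $x':=(\kappa x^*-\bar x)/(\kappa-1)$ belongs to $S_P$. Thus $x^*=\kappa^{-1}\bar x+(1-\kappa^{-1})x'$ lies in $\operatorname{ri}(S_P)$. The same argument applies to $s^*$. □

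## 6 Conclusions

Letting the unit vary shows which features of the central paths of [2] depend on the Jordan algebra. The spectral barriers extend to all normal barriers exactly when $v'$ is operator monotone. For $v\in\mathcal C_0$, completeness on symmetric cones, on nonsymmetric hyperbolicity cones and for all normal barriers corresponds to $-tv'(t)$ being a bijection, an increasing bijection and an operator monotone bijection, respectively.

For linear conic programs with strictly feasible primal and dual, we obtain two partitions of the strictly feasible set into central paths. In the first, every primal path converges. In the second, every limit point lies in the relative interior of the primal–dual solution set.

On the nonnegative orthant, these paths satisfy $x_is_i=\mu h(x_i/u_i)$, so in general they differ from the classical weighted paths. We have not proved complexity bounds for following them, nor convergence of the dual paths.

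## References

1. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
2. Ramírez, H., Sossa, D.: On the central paths in symmetric cone programming. J. Optim. Theory Appl. **172**, 649–668 (2017)
3. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)
4. Monteiro, R.D.C., Pang, J.-S.: On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res. **23**, 39–60 (1998)
5. Sturm, J.F., Zhang, S.: On weighted centers for semidefinite programming. Eur. J. Oper. Res. **126**, 391–407 (2000)
6. Chua, C.B.: A new notion of weighted centers for semidefinite programming. SIAM J. Optim. **16**, 1092–1109 (2006)
7. Chua, C.B.: Target-following framework for symmetric cone programming. Research report, Nanyang Technological University (2011)
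8. E.-Nagy, M., Nesterov, Y., Rigó, P.R.: Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658 (2026)
9. Faybusovich, L., Tsuchiya, T.: Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems. Optim. Lett. **11**, 1513–1526 (2017)
10. Coey, C., Kapelevich, L., Vielma, J.P.: Conic optimization with spectral functions on Euclidean Jordan algebras. arXiv:2103.04104 (2021)
11. Fawzi, H., Saunderson, J.: Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581 (2022)
12. Kubo, F., Ando, T.: Means of positive linear operators. Math. Ann. **246**, 205–224 (1980)
13. Myklebust, T., Tunçel, L.: Interior-point algorithms for convex optimization based on primal-dual metrics. arXiv:1411.2129 (2014)
14. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
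15. Nesterov, Y., Tunçel, L.: Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems. arXiv:1412.1857 (2014)
16. Gårding, L.: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965 (1959)
17. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377 (1997)
18. Bauschke, H.H., Güler, O., Lewis, A.S., Sendov, H.S.: Hyperbolic polynomials and convex analysis. Can. J. Math. **53**, 470–488 (2001)
19. Hansen, F.: The fast track to Löwner's theorem. Linear Algebra Appl. **438**, 4557–4571 (2013)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
21. Tunçel, L.: Primal-dual symmetry and scale invariance of interior-point algorithms for convex optimization. Math. Oper. Res. **23**, 708–718 (1998)
22. Renegar, J.: Hyperbolic programs, and their derivative relaxations. Found. Comput. Math. **6**, 59–79 (2006)
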